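\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The conditioning of sparse dictionaries for online learning with radial kernels, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation criterion admits a sample into a dictionary when its kernel function lies at distance at least $\delta$ from the span of the atoms already kept. It is relied upon to keep the Gram matrix well conditioned, although for a general kernel the smallest eigenvalue can be exponentially small in the number $m$ of atoms. We prove that this never happens with a radial kernel that is positive definite in all dimensions. For every such kernel, input dimension and data stream, the smallest eigenvalue is at least $m^{-C\ln(e/\delta)}$, with $C$ an absolute constant. When the criterion also holds in reverse order, the dependence on $m$ disappears for the Laplace and Mat\'ern kernels, and we determine the worst case up to a constant factor. It does not disappear for the Gaussian kernel: algebraic geometry codes give dictionaries whose approximation measure tends to one while their smallest eigenvalue is polynomially small.
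\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} learning with kernels is made tractable by a dictionary, a subset of the samples on which the model is expanded. The dictionary has to be small, and it has to be well conditioned. Recursive algorithms maintain the inverse of its Gram matrix, and the smallest eigenvalue of that matrix decides whether a function of moderate norm has moderate coefficients.

Several criteria are used to select the atoms. The distance criterion \cite{Platt} and the coherence criterion \cite{Richard} compare a candidate with each atom separately. The approximation criterion of sparse Gaussian processes \cite{Csato} and kernel recursive least squares \cite{Engel} compares it with their whole span. Honeine \cite{Honeine} set out to bound the spectrum of the Gram matrix in terms of each sparsity measure. For distance and coherence, his lower bounds become void as the dictionary grows. For the approximation measure $\delta$, Theorem~3 of his preprint states the bound $\lmin\ge\delta^2$, free of the size $m$ of the dictionary and of the input dimension $d$. That statement does not hold (cf.\ Section~\ref{sec:general}). It leaves the question of what the approximation criterion does certify for the kernels in actual use.

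Eigenvalue bounds for radial kernels are classically expressed through the separation $h$ of the points \cite{Ball,NW,Schaback}; see \cite{Wenzel,Terenin} for recent work, and \cite{Karhadkar} for neural tangent kernels. They deteriorate with the dimension, like $\exp(-Cd^2/h^2)$ for the Gaussian kernel. The recent Gaussian bound of Gassiat and Naulet \cite{Gassiat} is free of the dimension, but raises the separation to the power $2(m-1)$. In function theory, the passage from a positive approximation measure to a positive lower spectral bound is part of Carleson's interpolation theorem \cite{Carleson}. It is known for Bergman and Fock spaces of one variable \cite{Schuster} and for complete Pick kernels \cite{CDH}, by arguments tied to those structures. We know of no earlier bound for the approximation criterion with the Gaussian kernel that is polynomial in $m$ and free of $d$.

This paper answers the question for radial kernels. We first prove that the criterion, as it is run online, guarantees
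\[
 \lmin\ \ge\ (\delta/3)^{16}\,m^{-40-16\ln(1/\delta)}
\]
for all of them at once, in every dimension (cf.\ Section~\ref{sec:one}). No polynomial bound holds for the distance or coherence criteria. We then show that a second pass, in reverse order, removes the dependence on $m$ for kernels of finite smoothness, and we find the exact order of the worst case (cf.\ Section~\ref{sec:two}). In particular, the lower bound stated in \cite{Honeine} is true for the Laplace kernel up to an absolute constant. For the Gaussian kernel it fails by a power of $m$, and a bound free of $m$ returns precisely when the bandwidth is divided by $\sqrt2$ (cf.\ Section~\ref{sec:gauss}). The lower bounds all come from the entrywise square of the Gram matrix (cf.\ Section~\ref{sec:square}). Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllc}
Kernel & Dictionary & Worst-case $\lmin$ & Section\\ \hline
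Arbitrary & one-pass & exponentially small in $m$ & \ref{sec:general}\\
Any radial kernel & one-pass & at least $m^{-O(\ln(e/\delta))}$ & \ref{sec:one}\\
Gaussian, fixed $\delta$ & one-pass, two-pass or $\delta$-approximate & $m^{-\Theta(1)}$ & \ref{sec:gauss}\\
Mat\'ern, $\nu<1$ (Laplace: $\nu=\frac12$) & two-pass or $\delta$-approximate & $\Theta(\delta^2)$ & \ref{sec:two}\\
Mat\'ern, $1<\nu<2$ & two-pass or $\delta$-approximate & $\Theta(\delta^{2\nu})$ & \ref{sec:two}\\
Mat\'ern, $\nu>2$ & two-pass or $\delta$-approximate & $\Theta(\delta^4)$ & \ref{sec:two}\\ \hline
\end{tabular}
\caption{The worst case over all input dimensions, for at most $m$ atoms in the first three rows and for any number of atoms in the last three. The first row is classical.}
\label{tab}
\end{table}

\section{Kernel-based learning machines}

\subsection{The reduced-order model}

Let $\kappa$ be a reproducing kernel with $\kappa(x,x)=1$, and let $\HH$ be its feature space. A dictionary is an ordered family of $m\ge2$ atoms $\phi_i=\kappa(x_i,\cdot)$, with Gram matrix $K=(\kappa(x_i,x_j))$. The model $\psi=\sum_j\alpha_j\phi_j$ has squared norm $\alpha^\top K\alpha$. Thus $\lmin(K)$ is the best constant in the inequality $\|\psi\|_\HH^2\ge\lambda\|\alpha\|^2$ between the feature space and the dual space $\R^m$.

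\subsection{Radial kernels}

We call a kernel \emph{radial} if $\kappa(x,y)=\varphi(\|x-y\|)$, with
\[
 \varphi(r)=\int_{[0,\infty)}e^{-tr^2}\,d\mu(t)
\]
for a probability measure $\mu$ not concentrated at $0$. By Schoenberg's theorem \cite{Schoenberg}, these are all the continuous, nonconstant, normalized profiles that are positive definite on every $\R^d$. A point mass gives the Gaussian kernel. The Gamma law of shape $\beta$ gives the inverse multiquadric $(1+r^2)^{-\beta}$. The density
\begin{equation}\label{eq:matern}
 w(t)=\frac{4^{-\nu}}{\Gamma(\nu)}\,t^{-1-\nu}e^{-1/(4t)}
\end{equation}
gives the Mat\'ern kernel of smoothness $\nu$, which is the Laplace kernel $e^{-r}$ when $\nu=\frac12$. The bandwidth plays no role, since the points are arbitrary. As $d$ is arbitrary too, the lower bounds also apply to any distance that embeds in a Hilbert space, for instance to the kernel $\exp(-\|x-y\|_1)$.

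\subsection*{Notation}

The entrywise product is denoted by $\circ$, the semidefinite order by $\succeq$, and equality up to positive constant factors by $\asymp$. For $c\in\R^m$, let
\[
 F_c(t)=\sum_{i,j}c_ic_j\,e^{-t\|x_i-x_j\|^2}.
\]
We have $0\le F_c\le m\|c\|^2$ and, for a radial kernel,
\begin{equation}\label{eq:mix}
 c^\top Kc=\int F_c\,d\mu,\qquad
 c^\top(K\circ K)c=\iint F_c(s+t)\,d\mu(s)\,d\mu(t).
\end{equation}
For any choice of origin in $\R^d$, expanding $e^{2t\langle x_i,x_j\rangle}$ gives
\begin{equation}\label{eq:fock}
 F_c(t)=\sum_{k\ge0}\frac{(2t)^k}{k!}\,\|M_k(t)\|^2,\qquad
 M_k(t)=\sum_jc_j\,e^{-t\|x_j\|^2}x_j^{\otimes k},
\end{equation}
where tensors carry the Euclidean norm.

\section{Online sparsification and sparsity measures}

\subsection{The approximation criterion and its measure}

The forward and backward \emph{pivots} of a positive semidefinite matrix $K$ are
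\[
 p_i=\min\{c^\top Kc: c_i=1,\ c_j=0\text{ for }j>i\},\qquad
 \bar p_i=\min\{c^\top Kc: c_i=1,\ c_j=0\text{ for }j<i\}.
\]
For a dictionary, they are the squared distances from $\phi_i$ to the span of the earlier atoms and to the span of the later atoms. The \emph{approximation measure} $\delta_*$ of \cite{Honeine} is the least distance from an atom to the span of all the others. When $K$ is invertible, $\delta_*^{-2}=\max_i(K^{-1})_{ii}$.

\begin{definition}
Let $0<\delta<1$. A dictionary is \emph{one-pass} with threshold $\delta$ if $p_i\ge\delta^2$ for all $i$. It is \emph{two-pass} if also $\bar p_i\ge\delta^2$ for all $i$. It is \emph{$\delta$-approximate} if $\delta_*\ge\delta$.
\end{definition}

Each of these properties implies the preceding one. The one-pass dictionaries are exactly the possible outputs of the online criterion. Pivots can only increase when atoms are deleted, so running the criterion again on the retained atoms, in reverse order, gives a two-pass dictionary. Since a determinant is the product of its forward pivots, the same observation shows that every principal submatrix of a one-pass Gram matrix satisfies
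\begin{equation}\label{eq:det}
 \det K_J\ge\delta^{2|J|}.
\end{equation}
For a radial kernel we assume $\delta^2<1-\mu(\{0\})$, as otherwise no second atom is ever admitted.

\subsection{What holds for an arbitrary kernel}\label{sec:general}

Comparing $\|K^{-1}\|$ with the diagonal and the trace of $K^{-1}$ gives the standard estimate
\begin{equation}\label{eq:trivial}
 \delta_*^2/m\le\lmin(K)\le\delta_*^2.
\end{equation}
The upper bound is Schaback's uncertainty relation \cite{Schaback}. It is already strict for two atoms of correlation $\rho\in(0,1)$, where $\delta_*^2=1-\rho^2$ and $\lmin=1-\rho$. This contradicts Theorem~3 of \cite{Honeine}, whose proof inserts an arbitrary coefficient vector in an identity that holds only at the minimizer.

One-pass dictionaries can be much worse, as is well known for triangular factorizations \cite{Kahan}. With $e_1,\dots,e_m$ orthonormal, take $\phi_1=e_1$ and $\phi_j=\sqrt{1-\delta^2}\,e_{j-1}+\delta e_j$. All forward pivots are at least $\delta^2$. Eliminating $e_1,\dots,e_{m-1}$ in turn from $\phi_1$ shows that
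\[
 \lmin(K)\le\big(\delta^2/(1-\delta^2)\big)^{m-1}.
\]

\section{An eigenvalue analysis}

\subsection{The squared kernel}\label{sec:square}

Pivots say little about the spectrum of $K$, but they control that of $K\circ K$, for any kernel. We begin with an elementary inequality. Related lower bounds on entrywise products are due to Ando \cite{Ando}. Its analogue for random walks is the factor two between mixing in total variation and in separation \cite{AD}.

\begin{lemma}\label{lem:two}
Every positive definite matrix satisfies $K\circ K\succeq\diag(p_i\bar p_i)$.
\end{lemma}

\begin{IEEEproof}
Write $K=LL^\top=UU^\top$, with $L$ lower triangular and $U$ upper triangular, so that $L_{ii}^2=p_i$ and $U_{ii}^2=\bar p_i$. With $D=\diag(c)$, we have
\[
 c^\top(K\circ K)c=\tr(DKDK)=\|L^\top DU\|_F^2.
\]
The matrix $L^\top DU$ is upper triangular, with diagonal entries $L_{ii}c_iU_{ii}$.
\end{IEEEproof}

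With a single pass we use \eqref{eq:det} instead. The comparison of minors of all sizes is in the spirit of Wilkinson's analysis of complete pivoting \cite{Wilkinson}.

\begin{lemma}\label{lem:one}
For any kernel, a one-pass dictionary satisfies
\[
 \lmin(K\circ K)\ge\tfrac14\,\delta^4\,m^{-6-4\ln(1/\delta)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\|c\|=1$ and $B=\sum_ic_i\phi_i\phi_i^\top$, so that $c^\top(K\circ K)c=\|B\|_F^2$. Since \eqref{eq:det} does not depend on the order of the atoms, we may assume $|c_1|\ge\dots\ge|c_m|$. Put $a=3+2\ln(1/\delta)$ and $\gamma_i=|c_1\cdots c_i|^{1/i}$, and let $k$ maximize $k^a\gamma_k$. Then $\gamma_k\ge k^{-a}|c_1|\ge k^{-a}m^{-1/2}$.

For $i>k$ we have $|c_i|\le\gamma_i\le(k/i)^a\gamma_k$, and also
\[
 |c_i|\le|c_{k+1}|=\frac{\gamma_{k+1}^{k+1}}{\gamma_k^k}
 \le\Big(\frac{k}{k+1}\Big)^{a(k+1)}\gamma_k\le e^{-a}\gamma_k.
\]
Therefore
\begin{equation}\label{eq:tail}
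 \sum_{i>k}|c_i|\le\gamma_k\int_k^\infty\min\{e^{-a},(k/u)^a\}\,du
 =k\gamma_ke^{-a}\Big(e-1+\frac e{a-1}\Big)\le\tfrac12k\delta^2\gamma_k.
\end{equation}

Let $B_k=\sum_{i\le k}c_i\phi_i\phi_i^\top$. The product of its $k$ nonzero singular values is $\gamma_k^k\det K_{\{1,\dots,k\}}\ge(\delta^2\gamma_k)^k$. By the inequality of arithmetic and geometric means, their sum $\|B_k\|_*$ is at least $k\delta^2\gamma_k$. If $P$ is the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$, then $B_k=PBP-\sum_{i>k}c_iP\phi_i\phi_i^\top P$. Hence
\[
 k\delta^2\gamma_k\le\|B_k\|_*\le\sqrt k\,\|B\|_F+\sum_{i>k}|c_i|.
\]
Together with \eqref{eq:tail}, this gives $\|B\|_F\ge\frac12\sqrt k\,\delta^2\gamma_k\ge\frac12\delta^2m^{-a}$.
\end{IEEEproof}

\subsection{One pass: polynomial conditioning}\label{sec:one}

For radial kernels, one can return from $K\circ K$ to $K$ at a polynomial cost. The reason is that $F_c$ cannot be small at a point $t_0$ without being small on all of $[0,2t_0]$, once $c$ is restricted to a cluster. The dimension does not enter, because the tensors in \eqref{eq:fock} have rank at most $m$.

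\begin{lemma}\label{lem:root}
For every radial kernel and any $m\ge2$ distinct points in any dimension,
\[
 \lmin(K\circ K)\le17\,m^4\,\lmin(K)^{1/4}.
\]
\end{lemma}

\begin{IEEEproof}
Let $c$ be a unit eigenvector for $\lambda=\lmin(K)\in(0,1)$. Put $\eta=\lambda^{1/4}$, $\varepsilon=\lambda^{3/4}$ and $\ell=\ln(m/\varepsilon)$. Choose $T\ge0$ with $\mu((T,\infty))\le\eta\le\mu([T,\infty))$. By \eqref{eq:mix}, some $t_0\ge T$ satisfies $F_c(t_0)\le\lambda/\eta=\varepsilon$. Write $r_{ij}=t_0\|x_i-x_j\|^2$.

\emph{Restriction to a cluster.} Join $i$ and $j$ when $r_{ij}\le\ell$. The pairs lying in different connected components contribute at most $me^{-\ell}=\varepsilon$ to $F_c(t_0)$ in absolute value. So the restrictions $c_J$ of $c$ to the components satisfy $\sum_JF_{c_J}(t_0)\le2\varepsilon$, while $\sum_J\|c_J\|^2=1$. Normalizing a suitable one gives a unit vector $b$ with
\[
 F_b(t_0)\le2\varepsilon,\qquad r_{ij}\le m^2\ell\ \text{ on the support of }b.
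\]

\emph{Taylor coefficients.} Let $\pi_k(r)=e^{-r}r^k/k!$. Fix $j$, put the origin at $x_j$, and form the tensors \eqref{eq:fock} of $b$. View $M_{2k}(t_0)$ as a matrix on $(\R^d)^{\otimes k}$. It has rank at most $m$, and
\[
 t_0^k\tr M_{2k}(t_0)=k!\sum_ib_i\pi_k(r_{ij}).
\]
Its squared trace is at most $m$ times its squared Frobenius norm. Keeping only the term of order $2k$ in \eqref{eq:fock}, we get
\[
 \Big(\sum_ib_i\pi_k(r_{ij})\Big)^2
 \le m\,\frac{t_0^{2k}}{(k!)^2}\|M_{2k}(t_0)\|^2
 \le m\binom{2k}{k}4^{-k}F_b(t_0)\le2m\varepsilon.
\]
Since $\sum_j|b_j|\le\sqrt m$, the numbers $\beta_k=\sum_{i,j}b_ib_j\pi_k(r_{ij})$ satisfy $|\beta_k|\le m\sqrt{2\varepsilon}$.

\emph{Summation.} We have $F_b(\tau t_0)=\sum_k(1-\tau)^k\beta_k$. Let $N=\lceil3m^2\ell\rceil\le4m^2\ell$. For $r\le m^2\ell$, the Poisson tail is
\[
 \sum_{k\ge N}\pi_k(r)\le e^{(e-1)r-N}\le\varepsilon/m,
\]
so that $\sum_{k\ge N}|\beta_k|\le\varepsilon$. For $0\le\tau\le2$, using $\ell\le(6/e)(m/\varepsilon)^{1/6}$, we obtain
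\[
 F_b(\tau t_0)\le Nm\sqrt{2\varepsilon}+\varepsilon
 \le7m^3\ell\sqrt\varepsilon\le16m^4\varepsilon^{1/3}.
\]
This bounds $F_b(s+t)$ when $s,t\le T$. The remaining pairs $(s,t)$ have measure at most $2\eta$, and $F_b\le m$ there. By \eqref{eq:mix},
\[
 b^\top(K\circ K)b\le16m^4\varepsilon^{1/3}+2m\eta\le17m^4\lambda^{1/4},
\]
as required.
\end{IEEEproof}

\begin{theorem}[Polynomial conditioning]\label{th:one}
For every radial kernel and every dimension, a one-pass dictionary of $m$ atoms with threshold $\delta$ satisfies
\[
 \lmin(K)\ge(\delta/3)^{16}\,m^{-40-16\ln(1/\delta)}.
\]
A two-pass dictionary satisfies $\lmin(K)\ge(\delta/(3m))^{16}$.
\end{theorem}

\begin{IEEEproof}
Combine Lemma~\ref{lem:root} with Lemma~\ref{lem:one}, respectively Lemma~\ref{lem:two}, and use $4\cdot17\le3^4$.
\end{IEEEproof}

The next proposition shows that the product $\ln m\,\ln(1/\delta)$ in the one-pass bound is needed, that some dependence on $m$ is needed for every radial kernel, and that pairwise criteria do not suffice. Its three examples adapt, in order, the flat limit of kernel matrices \cite{Barthelme}, L\'evy's determinism of Brownian motion on Hilbert space \cite{Levy}, and moment matching for Gaussian mixtures \cite{RV}.

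\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For the Gaussian kernel on $\R$, each $m$ and all small $\delta$, there is a one-pass dictionary with $\lmin(K)\le C_m\delta^{2\ln m}$.
\item[(b)] For every radial kernel and every threshold, the infimum of $\lmin(K)$ over one-pass dictionaries of all sizes and dimensions is $0$.
\item[(c)] For the Gaussian kernel, there are arbitrarily large dictionaries of coherence at most $e^{-1/4}$ with $\lmin(K)\le m^{-c_0\ln\ln m}$, where $c_0>0$ is absolute.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) For a fixed number of points tending to $0$, the ratio $\det K/\prod_{i<j}(x_i-x_j)^2$ has a positive limit. Indeed, it is the Gram determinant of the divided differences of $x\mapsto\kappa(x,\cdot)$, which tend to linearly independent derivatives. Take $x_1=0$ and $x_{j+1}=\varepsilon^{1/j}$ for $1\le j<m$, and let $\varepsilon\to0$. Then
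\[
 p_{j+1}\asymp x_{j+1}^{2j}=\varepsilon^2,\qquad
 \lmin(K)\le\bar p_1\asymp\varepsilon^{2(1+1/2+\dots+1/(m-1))}\le\varepsilon^{2\ln m}.
\]
It remains to take for $\varepsilon$ a suitable multiple of $\delta$.

(b) Choose $r$ with $1-\varphi(\sqrt2\,r)=\delta^2$. Take the origin first, followed by the points $r\sqrt l\,e_{l,j}$ for $1\le l\le L$ and $1\le j\le n$, where the $e_{l,j}$ are orthonormal. For mutually orthogonal points,
\[
 c^\top Kc=\int\Big(\sum_ic_ie^{-t\|x_i\|^2}\Big)^2d\mu(t)
 +\sum_ic_i^2\big(1-\varphi(\sqrt2\,\|x_i\|)\big).
\]
The second sum shows that the dictionary is one-pass. Give the origin the coefficient $1$, and the point $(l,j)$ the coefficient $(-1)^l\binom Ll/n$. As $n\to\infty$, the form tends to $\int(1-e^{-tr^2})^{2L}d\mu(t)$, which tends to $0$ as $L\to\infty$.

(c) Take $\varphi(r)=e^{-r^2}$. By a volume comparison, the unit ball of $\R^d$ contains $m=2^d$ points at mutual distance at least $\frac12$. For $k=\lfloor d/10\rfloor$ we have $\binom{d+k}{k}<m$, so some unit vector $c$ has $M_0(1)=\dots=M_k(1)=0$. By \eqref{eq:fock}, $F_c(1)\le m\sum_{j>k}2^j/j!$, which gives the claim for large $d$.
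\end{IEEEproof}

\subsection{Two passes: the exact order for kernels of finite smoothness}\label{sec:two}

We now consider kernels for which $\mu$ has a positive density $w$ on $[1,\infty)$, with a constant $A\ge1$ such that
\begin{equation}\label{eq:doubling}
 w(s)\le A\,w(t)\qquad\text{whenever }s,t\ge1\text{ and }\tfrac12\le s/t\le2.
\end{equation}
Nothing is assumed on $[0,1)$. By \eqref{eq:matern}, this class contains all Mat\'ern kernels. Given $\delta$, define $h>0$ and $\omega(\delta)$ by
\begin{equation}\label{eq:omega}
 1-\varphi(h)=\delta^2,\qquad
 \omega(\delta)=1-\varphi(h)+\tfrac h2\,\varphi'(h).
\end{equation}
These two expressions are the integrals of $1-e^{-u}$ and of $1-(1+u)e^{-u}$ against $\mu$, where $u=th^2$. With $\theta(t)=\min\{1,th^2\}$, it follows that
\begin{equation}\label{eq:theta}
 \tfrac12\int\theta\,d\mu\le\delta^2\le\int\theta\,d\mu,\qquad
 \tfrac14\int\theta^2d\mu\le\omega(\delta)\le\int\theta^2d\mu.
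\end{equation}

\begin{theorem}[Conditioning free of size and dimension]\label{th:two}
Assume \eqref{eq:doubling}. Every two-pass dictionary with threshold $\delta$, of any size and in any dimension, satisfies
\[
 \lmin(K)\ge\frac{\mu([1,\infty))}{3300\,A^7}\;\omega(\delta).
\]
Conversely, for every radial kernel, the infimum of $\lmin(K)$ over the $\delta$-approximate dictionaries of all sizes and dimensions is at most $\omega(\delta)$.
\end{theorem}

Squaring $K$ itself can only give the order $\delta^4$. We therefore show first that the pivots survive when the wide Gaussians in the mixture are replaced by a single band of narrow ones.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:doubling}. Let $S\ge1$ and $V\ge\max\{\delta^2,\int\min\{1,t/S\}\,d\mu(t)\}$, and put
\[
 a(t)=\frac VS\,\mathbf 1_{[S,3S]}(t)+w(t)\,\mathbf 1_{[S,\infty)}(t).
\]
For a two-pass dictionary, all forward and backward pivots of the matrix $K_a$ defined by $c^\top K_ac=\int F_c(t)a(t)\,dt$ are at least $\delta^2/(8A^2)$.
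\end{lemma}

\begin{IEEEproof}
Let $c_i=1$, with $c$ supported on $\{j\le i\}$ or on $\{j\ge i\}$. Put the origin at $x_i$, let $M_k$ be the tensors \eqref{eq:fock} of $c$, and set
\[
 I=\frac1S\int_S^{3S}F_c(s)\,ds,\qquad
 \gamma=\frac1S\int_S^{2S}M_0(s)\,ds,\qquad
 b_j=\frac{c_j}S\int_S^{2S}e^{-s\|x_j\|^2}ds-\gamma\,\mathbf 1_{j=i}.
\]
Since $M_0^2\le F_c$, we have $\gamma^2\le I$. The support of $b$ lies in that of $c$, and $b_i=1-\gamma$. Hence $b^\top Kb\ge\delta^2(1-\gamma)^2$. The tensor of order $k$ of $b$ at $t$ is
\[
 \frac1S\int_S^{2S}M_k(t+s)\,ds-\gamma\,\mathbf 1_{k=0}.
\]

Suppose that $t\le S$. The tensor of order $0$ equals $\frac1S\big(\int_{2S}^{2S+t}M_0-\int_S^{S+t}M_0\big)$, and its square is at most $2(t/S)I$ by the Cauchy--Schwarz inequality. For $k\ge1$ and $s\ge S$, we have $t^k\le(t/S)(t+s)^k$. By Jensen's inequality, the orders $k\ge1$ then contribute at most $(t/S)I$ to \eqref{eq:fock}. So
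\[
 F_b(t)\le3(t/S)\,I\qquad(t\le S).
\]
For the remaining $t$, Jensen's inequality and $t^k\le(t+s)^k$ give
\[
 F_b(t)\le2I+\frac2S\int_S^{2S}F_c(t+s)\,ds\qquad(t>S).
\]
In this range $t+s\le3t$, so $w(t)\le A^2w(t+s)$. Integrating against $\mu$ yields
\[
 \delta^2(1-\gamma)^2\le3VI+2A^2\int_S^\infty F_c\,w\,dt.
\]
Finally $1\le2(1-\gamma)^2+2\gamma^2$, whence $\delta^2\le8VI+4A^2\int_S^\infty F_c\,w\,dt\le8A^2\,c^\top K_ac$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
Let $c$ be a unit eigenvector for $\lambda=\lmin(K)$, and let $v=\int\theta\,d\mu$. Fix $S\ge1$. The function $\theta$ is concave, nondecreasing and zero at $0$, so $\min\{1,t/S\}\le\theta(t)/\theta(S)$. We may thus take $V=v/\theta(S)$ in Lemma~\ref{lem:local}. Lemma~\ref{lem:two}, applied to $K_a$, gives
\[
 \frac{\delta^4}{64A^4}\le c^\top(K_a\circ K_a)c=\int F_c(t)\,(a*a)(t)\,dt.
\]
The convolution $a*a$ vanishes below $2S$. Since $\int a\le3V$, for $t\ge2S$ we have
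\[
 (a*a)(t)\le6V\sup_{[t/2,\,t]}a\le\frac{6V^2}S\,\mathbf 1_{[2S,6S]}(t)+6AV\,w(t).
\]
Dividing by $V^2$ and using $\delta^2\ge v/2$, we obtain
\[
 \frac{\theta(S)^2}{256A^4}\le\frac6S\int_{2S}^{6S}F_c(t)\,dt+6A\lambda\,\frac{\theta(S)}v.
\]
Integrate this against $w(S)\,dS$ over $[1,\infty)$. For $2S\le t\le6S$ we have $w(S)\le A^3w(t)$, so the first term on the right contributes at most $6A^3\lambda\ln3$. The second contributes at most $6A\lambda$. Hence $\int_{[1,\infty)}\theta^2d\mu\le3300A^7\lambda$. As $\theta$ is nondecreasing, the left side is at least $\mu([1,\infty))\int\theta^2d\mu$. The lower bound follows from \eqref{eq:theta}.

For the converse, take two regular simplices with $n$ vertices each and edge length $h$, centered at the origin and lying in orthogonal subspaces. Vertices of different simplices are at distance $h\sqrt{1-1/n}$. The eigenvalues of $K$ are $1-\varphi(h)=\delta^2$, with multiplicity $2n-2$, and
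\[
 \lambda_\pm=1+(n-1)\varphi(h)\pm n\,\varphi\big(h\sqrt{1-1/n}\big).
\]
As $n\to\infty$, we have $\lambda_-\to\omega(\delta)>0$. By symmetry, all diagonal entries of $K^{-1}$ equal $\frac1{2n}\tr K^{-1}$, so $\delta_*\to\delta$. Apply this construction with some $\delta'>\delta$, and let $\delta'$ decrease to $\delta$.
\end{IEEEproof}

\begin{corollary}[Mat\'ern kernels]\label{cor:matern}
For the Mat\'ern kernel of smoothness $\nu$ and $\delta\le\frac12$, the infimum of $\lmin(K)$ over two-pass dictionaries, or over $\delta$-approximate dictionaries, is within a factor depending only on $\nu$ of
\[
 \begin{cases}
 \delta^2,&\nu<1,\\
 \delta^2/\ln(1/\delta),&\nu=1,\\
 \delta^{2\nu},&1<\nu<2,\\
 \delta^4\ln(1/\delta),&\nu=2,\\
 \delta^4,&\nu>2.
 \end{cases}
\]
For $\nu<1$, there is $c_\nu>0$ such that every finite set of points, in every dimension, satisfies
\begin{equation}\label{eq:equiv}
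 c_\nu\,\delta_*^2\le\lmin(K)\le\delta_*^2.
\end{equation}
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:matern}, for $j=1,2$ and $h\to0$, the integral $\int\theta^jd\mu$ is of order $h^{2\min\{\nu,j\}}$, with an extra factor $\ln(1/h)$ when $\nu=j$. Insert this in \eqref{eq:theta}. For $\nu<1$, the ratio $\omega(\delta)/\delta^2$ is continuous, positive, and bounded below near both ends of $(0,1)$. This and \eqref{eq:trivial} give \eqref{eq:equiv}.
\end{IEEEproof}

For comparison, applying the Ger\v{s}gorin theorem to the narrow Gaussians of the mixture gives a lower bound of order $(h^2/\ln m)^\nu$. Corollary~\ref{cor:matern} removes the dependence on $m$, and it shows that the exponent of $\delta$ stops at $4$ however smooth the kernel is.

The equivalence \eqref{eq:equiv} extends to kernels $\sum_ka_k\langle x,y\rangle^k$ on unit spheres with $a_k\asymp(k+1)^{-1-\nu}$ and $0<\nu<1$. Indeed, the Mat\'ern kernel restricted to a unit sphere has coefficients $\int\pi_k(2t)w(t)\,dt\asymp(k+1)^{-1-\nu}$, so the two Gram matrices are comparable in the semidefinite order, uniformly in the points and the dimension. Such comparisons of coefficients appear in \cite{ChenXu}. An example with $\nu=\frac12$ is the tangent kernel $\frac12(1+u)(\frac12+\frac1\pi\arcsin u)$, $u=\langle x,y\rangle$, of a ReLU layer with biases initialized at zero.

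Inverse multiquadrics do not satisfy \eqref{eq:doubling}, but lose at most a logarithmic factor. There, $\mu*\mu$ is the Gamma law of shape $2\beta$. For a two-pass dictionary and any $T>0$, Lemma~\ref{lem:two} and \eqref{eq:mix} give
\[
 \delta^4\le\frac{\Gamma(\beta)}{\Gamma(2\beta)}\,T^\beta\lmin(K)+m\,4^\beta e^{-T/2}.
\]
Choosing $T$ to make the last term equal to $\delta^4/2$ yields $\lmin(K)\ge c_\beta\,\delta^4/\ln^\beta(m/\delta)$.

\subsection{The Gaussian kernel}\label{sec:gauss}

Let $K_\tau$ be the Gaussian Gram matrix of the same points after the bandwidth has been divided by $\sqrt\tau$. Thus $K_1=K$ and $K_2=K\circ K$.

\begin{theorem}[Gaussian kernel]\label{th:gauss}
\begin{enumerate}
\item[(a)] Every two-pass dictionary satisfies $\lmin(K_2)\ge\delta^4$.
\item[(b)] For every $0<\tau<2$, there is a sequence of dictionaries with $\delta_*\to1$ and $\lmin(K_\tau)\to0$.
\item[(c)] There are an absolute constant $c_0>0$ and a sequence of dictionaries with $m\to\infty$, $d=O(\ln m)$, $\delta_*\to1$ and $\lmin(K)\le m^{-c_0}$.
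\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) is Lemma~\ref{lem:two}. For (b), take the vertices of a cube in $\R^n$ whose adjacent atoms have correlation $\rho=n^{-\gamma}$, with $1/2<\gamma<1/\tau$. The Gram matrices are $n$-th tensor powers of $2\times2$ matrices. Hence $\delta_*^2=(1-\rho^2)^n\to1$ and $\lmin(K_\tau)=(1-\rho^\tau)^n\to0$. Part (c) is proved in the Appendix.
\end{IEEEproof}

By Theorems~\ref{th:one} and \ref{th:gauss}(c), for every fixed threshold the worst Gaussian dictionary with at most $m$ atoms has $\lmin(K)=m^{-\Theta(1)}$. This is so whether it is one-pass, two-pass or $\delta$-approximate.

\section{Connecting the feature space and the dual space}

The quasi-isometry sought in \cite{Honeine} takes the following form. If $\lambda$ denotes the lower bound of Theorem~\ref{th:one} or of Theorem~\ref{th:two}, then
\[
 \lambda\,\|\alpha\|^2\le\Big\|\sum_j\alpha_j\phi_j\Big\|_\HH^2\le m\,\|\alpha\|^2.
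\]
The order of the upper bound cannot be improved. A regular simplex with $\varphi(h)=1-\delta^2$ is $\delta$-approximate and has the eigenvalue $1+(m-1)(1-\delta^2)$.

For a fixed threshold, the online criterion therefore keeps the condition number polynomial in $m$. Moreover, a symmetric perturbation of the entries of $K$ by at most $\varepsilon\lambda/m$ changes its quadratic form, and hence every pivot, by a factor between $1-\varepsilon$ and $1+\varepsilon$. So $O(\ln m\,\ln(e/\delta)+\ln(1/\varepsilon))$ bits per entry suffice with a radial kernel, whatever the stream.

Accuracy can also be combined with conditioning free of $m$. Given finitely many samples, use the following exchange procedure, of the kind familiar from rank-revealing factorizations \cite{Gu}. Add a sample if its kernel function is farther than $\delta$ from the span of the dictionary, and remove an atom if it is closer than $\delta$ to the span of the others. Each step strictly increases $\det K/\delta^{2m}$, so the procedure stops. The result is $\delta$-approximate and represents every sample within $\delta$. For the Laplace kernel, \eqref{eq:equiv} then gives $\|\alpha\|\le C\|\psi\|_\HH/\delta$ with an absolute constant $C$. This procedure revisits discarded samples, and is not an online one.

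\section{Final remarks}

We showed that the approximation criterion certifies polynomial conditioning for all radial kernels in all dimensions, which pairwise criteria cannot do. With a second pass it certifies a lower spectral bound free of the size for Mat\'ern kernels, whose exact order we found, whereas a polynomial loss is unavoidable for the Gaussian kernel.

Some points remain open. The constants of Theorem~\ref{th:one} were not optimized, and we did not determine the exact exponent of $m$ for a fixed threshold. Our extremal examples, apart from Proposition~\ref{prop:sharp}(a), need a growing dimension, so better bounds may hold when $d$ is fixed.

\appendix[Proof of Theorem~\ref{th:gauss}(c)]

The points will be the words of a linear code. The eigenvalues of $K$ are then proportional to the syndrome probabilities of a random error. We use a code for which almost all syndromes are equally likely, while one of them requires an error of unusually large weight.

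\emph{The code.} Let $Q\ge128$ be a sufficiently large fixed power of $2$, and let $q=Q^6$. Since $q$ is a square, there are smooth projective curves over $\F_q$ of genus $g\to\infty$ with at least $(\sqrt q-1-o(1))g$ rational points \cite{TVZ,Stichtenoth}. Put $k=Qg$ and $N=Q^2k/2$. For large $g$, pick distinct rational points $P_\infty,P_0,\dots,P_N$.

By the Riemann--Roch theorem, a divisor of degree $n\ge2g-1$ has a function space of dimension $n+1-g$. So the space of $(k+g-1)P_\infty$ has dimension $k$, and vanishing at any $k-g$ of the points $P_0,\dots,P_N$ imposes independent conditions on it. A nonzero element has fewer than $k+g$ zeros. Evaluate a basis at $P_1,\dots,P_N$ to obtain a $k\times N$ matrix $G$, and at $P_0$ to obtain a column $s_0$. Then:
\begin{enumerate}
\item[(i)] any $k-g$ columns of $[\,s_0\ G\,]$ are linearly independent;
\item[(ii)] for $u\ne0$, the word $G^\top u$ has fewer than $k+g$ zeros; equivalently, any $k+g$ columns of $G$ span $\F_q^k$.
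\end{enumerate}

\emph{The spectrum.} Let $p=0.9k/N$ and $\rho=1-pq/(q-1)$. Encode each symbol of $\F_q$ by a suitably scaled basis vector of $\R^q$. The $m=q^k$ words $G^\top u$ become points of $\R^{qN}$ whose Gaussian Gram matrix has entries $\rho^{\text{Hamming distance}}$. Note that $qN=O(\ln m)$.

Let $\xi\in\F_q^N$ have independent coordinates, each set to $0$ with probability $\rho$ and otherwise drawn uniformly. Its Hamming weight $|\xi|$ is binomial with parameters $N$ and $p$. Given its support, its nonzero entries are independent and uniform. For a nontrivial additive character $\chi$, we have $K_{u,u'}=\E\,\chi(\langle u-u',G\xi\rangle)$. Hence the characters of $\F_q^k$ diagonalize $K$, with eigenvalues
\[
 \lambda(s)=m\Pr(G\xi=s)\quad(s\in\F_q^k),
 \qquad\text{and}\qquad
 \delta_*^{-2}=\frac1m\sum_s\frac1{\lambda(s)}.
\]

\emph{One eigenvalue is small.} By (i), $G\xi=s_0$ forces $|\xi|\ge k-g\ge0.99k$. This has probability at most $e^{-0.003k}$, by Chernoff's bound. Given such a support, (i) also shows that $G\xi=s_0$ has probability at most $(q-1)^{-(k-g)}$. For large $Q$, therefore,
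\[
 \lambda(s_0)\le q^g\Big(\frac q{q-1}\Big)^ke^{-0.003k}
 \le e^{-0.002k}=m^{-0.002/\ln q}.
\]

\emph{No eigenvalue is much smaller.} By (ii), $G\xi$ is uniform conditionally on at least $k+g$ coordinates being drawn uniformly. That event contains $\{|\xi|=2k\}$. So, for every $s$,
\begin{equation}\label{eq:floor}
 \lambda(s)\ge\Pr(|\xi|=2k)\ge\Big(\frac{Np}{2k}\Big)^{2k}e^{-2Np}\ge e^{-4k}.
\end{equation}

\emph{Almost all eigenvalues are at least $1-o(1)$.} Fix $n$ with $0.8k\le n\le k$, and put $\lambda_n(s)=m\Pr(G\xi=s\mid|\xi|=n)$. Consider a nonzero codeword $x$ with $z$ zeros. By (ii), $z<k+g$, so $z/N\le4Q^{-2}$.

The support of $\xi$ contains exactly $j$ of these zeros with conditional probability at most $\binom nj(z/N)^j$. Each of its other $n-j$ positions contributes a factor $-1/(q-1)$ to the mean of $\chi(\langle x,\xi\rangle)$. Thus
\[
 \big|\E[\chi(\langle x,\xi\rangle)\mid|\xi|=n]\big|
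 \le\sum_{j\le\min\{z,n\}}\binom nj(4Q^{-2})^j(2Q^{-6})^{n-j}
 \le6^kQ^{-6n+4\min\{z,n\}}.
\]
By (i), the number of such codewords is at most
\[
 \binom Nzq^{k-\min\{z,k-g\}}\le e^kQ^{2z}q^{k-z+2g}=e^kQ^{6k+12g-4z}.
\]
There are at most $2k$ values of $z$, and $8\min\{z,n\}-4z\le4n$. Parseval's identity then gives, for large $Q$,
\[
 \frac1m\sum_s(\lambda_n(s)-1)^2\le2k\,(36e)^kQ^{6k+12g-8n}
 \le\big(72e\,Q^{12/Q-0.4}\big)^k\le e^{-7k}.
\]

Let $\mathcal E$ be the event $0.8k\le|\xi|\le k$, whose probability tends to $1$. By convexity, the same bound holds for $\lambda'(s)=m\Pr(G\xi=s\mid\mathcal E)$. So $\lambda'(s)\ge1-e^{-k}$ for all but a fraction $e^{-5k}$ of the syndromes. We have $\lambda(s)\ge\Pr(\mathcal E)\lambda'(s)$. Using \eqref{eq:floor} for the exceptional syndromes, we conclude that
\[
 1\le\delta_*^{-2}\le\frac1{\Pr(\mathcal E)(1-e^{-k})}+e^{-k}\longrightarrow1.
\]
This proves the statement with $c_0=0.002/\ln q$.\hfill$\blacksquare$

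\begin{thebibliography}{99}

\bibitem{Platt} J. Platt, ``A resource-allocating network for function interpolation,'' \emph{Neural Computation}, vol.~3, 1991.

\bibitem{Richard} C. Richard, J. C. M. Bermudez, and P. Honeine, ``Online prediction of time series data with kernels,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{Csato} L. Csat\'o and M. Opper, ``Sparse on-line Gaussian processes,'' \emph{Neural Computation}, vol.~14, 2002.

\bibitem{Engel} Y. Engel, S. Mannor, and R. Meir, ``The kernel recursive least-squares algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.

\bibitem{Honeine} P. Honeine, ``Analyzing sparse dictionaries for online learning with kernels,'' arXiv preprint, September 2014.

\bibitem{Ball} K. Ball, ``Eigenvalues of Euclidean distance matrices,'' \emph{J. Approx. Theory}, vol.~68, 1992.

\bibitem{NW} F. J. Narcowich and J. D. Ward, ``Norms of inverses and condition numbers for matrices associated with scattered data,'' \emph{J. Approx. Theory}, vol.~64, 1991.

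\bibitem{Schaback} R. Schaback, ``Error estimates and condition numbers for radial basis function interpolation,'' \emph{Adv. Comput. Math.}, vol.~3, 1995.

\bibitem{Wenzel} T. Wenzel and A. Iske, ``Spectral alignment of kernel matrices and applications,'' arXiv:2409.04263, 2024.

\bibitem{Terenin} A. Terenin, D. R. Burt, A. Artemev, S. Flaxman, M. van der Wilk, C. E. Rasmussen, and H. Ge, ``Numerically stable sparse Gaussian processes via minimum separation using cover trees,'' arXiv:2210.07893, 2022.

\bibitem{Karhadkar} K. Karhadkar, M. Murray, and G. Mont\'ufar, ``Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension,'' arXiv:2405.14630, 2024.

\bibitem{Gassiat} \'E. Gassiat and Z. Naulet, ``Minimax estimation of the order of separated Gaussian location mixtures,'' arXiv:2612.04129, 2026.

\bibitem{Carleson} L. Carleson, ``An interpolation problem for bounded analytic functions,'' \emph{Amer. J. Math.}, vol.~80, 1958.

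\bibitem{Schuster} A. P. Schuster and K. Seip, ``Weak conditions for interpolation in holomorphic spaces,'' \emph{Publ. Mat.}, vol.~44, 2000.

\bibitem{CDH} N. Chalmoukis, A. Dayan, and M. Hartz, ``Simply interpolating sequences in complete Pick spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~377, 2024.

\bibitem{Schoenberg} I. J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol.~39, 1938.

\bibitem{Kahan} W. Kahan, ``Numerical linear algebra,'' \emph{Canad. Math. Bull.}, vol.~9, 1966.

\bibitem{Ando} T. Ando, ``Concavity of certain maps on positive definite matrices and applications to Hadamard products,'' \emph{Linear Algebra Appl.}, vol.~26, 1979.

\bibitem{AD} D. Aldous and P. Diaconis, ``Strong uniform times and finite random walks,'' \emph{Adv. in Appl. Math.}, vol.~8, 1987.

\bibitem{Wilkinson} J. H. Wilkinson, ``Error analysis of direct methods of matrix inversion,'' \emph{J. ACM}, vol.~8, 1961.

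\bibitem{Barthelme} S. Barthelm\'e and K. Usevich, ``Spectral properties of kernel matrices in the flat limit,'' arXiv:1910.14067, 2019.

\bibitem{Levy} P. L\'evy, ``Le d\'eterminisme de la fonction brownienne dans l'espace de Hilbert,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~79, 1962.

\bibitem{RV} O. Regev and A. Vijayaraghavan, ``On learning mixtures of well-separated Gaussians,'' in \emph{Proc. IEEE FOCS}, 2017.

\bibitem{ChenXu} L. Chen and S. Xu, ``Deep neural tangent kernel and Laplace kernel have the same RKHS,'' in \emph{Proc. ICLR}, 2021.

\bibitem{Gu} M. Gu and S. C. Eisenstat, ``Efficient algorithms for computing a strong rank-revealing QR factorization,'' \emph{SIAM J. Sci. Comput.}, vol.~17, 1996.

\bibitem{TVZ} M. A. Tsfasman, S. G. Vl\u{a}du\c{t}, and T. Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.

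\bibitem{Stichtenoth} H. Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.

\end{thebibliography}

\end{document}
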